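# Client Selection and Gradient Compression Need Randomness: A Tight Traffic Bound for Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) systems cut uplink traffic by selecting clients and compressing updates, often with deterministic rules such as greedy diverse selection and Top-k sparsification. However, no such rule is known to improve on gradient descent for general smooth nonconvex problems. We prove that none can. For $N$ clients, $d$ parameters, smoothness $L$ and initial gap $\Delta$, the optimal worst-case traffic of a deterministic protocol that finds an $\epsilon$-stationary point is $\Theta(NdT)$ bits, where $T=L\Delta/\epsilon^2$. Quantized gradient descent with full participation attains this bound. The lower bound allows arbitrary messages, unlimited local computation and a free downlink. It holds from polylogarithmic dimension on, even when every local gradient is everywhere within $O(\epsilon\log^3T)$ of the global gradient. At that level of heterogeneity, uniformly random selection needs only $O(dT\log^8T)$ bits, however large $N$ is.

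## I. Introduction

In FL [1], clients train a common model by exchanging messages with a parameter server (PS), and the uplink is usually the bottleneck. A designer has three ways to relieve it. *(1) Adaptive selection.* The PS can contact only the clients that look informative or representative. *(2) Adaptive compression.* A client can send the important part of its update and keep the rest for later. *(3) Local computation.* A client can work longer on its own data before it sends anything.

The FedCG framework of Jiang et al. [2] combines all three. It replaces random sampling by greedy diverse selection [3], applies Top-k with error compensation [4], and chooses clients and compression ratios jointly. Its experiments, mostly on nonconvex models, show large savings. Its analysis covers strongly convex losses and leaves error terms for selection and compression that do not vanish.

The gap is not specific to FedCG. For smooth nonconvex losses, the standard traffic guarantee for Top-k with error feedback is best when nothing is compressed [5], [6]. Known improvements use randomness [7] or additional structure in the data [6]. This raises a basic question: *can any deterministic combination of client selection and gradient compression guarantee less traffic than gradient descent with all clients?*

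We show that the answer is no, up to a constant factor, if gradient descent is coded with $O(1)$ bits per parameter per round.

The proof faces three obstacles. *Firstly*, a client knows its whole loss function, so anything hidden in that function can simply be announced. *Secondly*, one message may mix information about many training steps, yet each step must be charged $\Omega(d)$ bits at $\Omega(N)$ clients. *Thirdly*, standard hard functions use a new coordinate for every step. We must reuse coordinates while spending only a constant amount of loss per step. The contributions are as follows.

- We construct a loss in polylogarithmic dimension that behaves as a binary counter with secret keys. Its near-stationary points reveal the last key.
- We split this loss among nearly identical clients and prove that every deterministic protocol uploads $\Omega(NdT)$ bits (Theorem 1). The bound even holds for the bits of any prescribed half of the clients.
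- We give a matching deterministic algorithm and show that random selection saves a factor $N/\mathrm{polylog}(T)$ on the same class (Theorem 2).

Section II discusses earlier work and Section III defines the model. Section IV proves the lower bound, Section V gives the algorithms, and Section VI compares the results. Section VII concludes.

## II. Related Work

On the compression side, EF21 [5] makes Top-k converge at the $O(\epsilon^{-2})$ rate. Richtárik et al. [6] observe that its traffic bound at best matches gradient descent, and they obtain a gain when features are rare. MARINA [7] saves a factor of up to $\sqrt N$ with independent random compressors. The lower bounds of [8], [9] choose the worst compressor in a class and restrict the algorithm to be zero-respecting or linear-spanning. They leave open whether a particular compressor, such as Top-k, does better.

On the selection side, the closest result is due to Emmenegger et al. [10]. Building on [11], they show that deterministic algorithms need $\Omega(NT)$ oracle calls for nonconvex finite sums in high dimension. A convex analogue appears in [12]. Oracle bounds do not limit traffic, because all clients may compute, and report short scores, while only a few upload vectors.

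Bit lower bounds for unrestricted protocols begin with Tsitsiklis and Luo [13]. They include bounds of order $Nd$ times a logarithm for quadratics [14], and bounds for regression and linear programming [15]. To our knowledge, no bound of order $NdT$ was known for stationary points.

Our simulation lemma is a multi-client adaptation of the method of Raz and McKenzie [16], [17]. It uses the hitting argument of Chattopadhyay et al. [18]. The deterministic hardness of approximate equality goes back to [19], and simulation theorems were applied to discrete local search in [20]. The smooth clipping map is borrowed from [11]. The counter loss and its splitting among clients are the main new constructions.

## III. Preliminaries and Problem Formulation

### A. Federated Learning Basics

There are $N\ge2$ clients. Client $n$ holds $F_n:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1N\sum_nF_n$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla F(x)\|\le\epsilon$.

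### B. A General Framework for Selection and Compression

Each client knows its own loss completely and has unlimited computing power. At each step, the PS either stops and outputs a point, or names a client, which uploads one bit. Every uploaded bit is broadcast for free. A protocol is *deterministic* if the decisions of the PS depend only on the transcript, and each bit of client $n$ depends only on the transcript and $F_n$.

Parallel uploads can be serialized. The model therefore covers local training, error feedback, score-based or diversity-based selection, and compression ratios adapted to any fixed bandwidth trace. A transmitted number is charged its bit length, and a client's decision to stay silent is charged one bit.

If an algorithm is random only through minibatch sampling, it becomes deterministic when each client holds a single sample with loss $F_n$. Its worst case is then covered as well. This includes FedCG with its standard greedy rule and fixed tie-breaking.

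### C. Problem Formulation

**Assumption 1.** Every $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2.** $F_n(0)-\inf F_n\le\Delta$ for every $n$.

**Assumption 3.** $\|\nabla F_n(x)-\nabla F(x)\|\le\zeta$ for all $n$ and $x$, where $\zeta=\infty$ is allowed.

Put $T=L\Delta/\epsilon^2$. We seek the smallest worst-case number of uploaded bits among protocols that output an $\epsilon$-stationary point on every such instance. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## IV. Lower Bound Analysis

### A. A Counter with Secret Keys

Let $J\ge1$ be an integer to be chosen later. Put $h=2J+\lceil\log_2N\rceil$, $k=24h$ and $K=2^J-1$. Fix a code $\mathcal C\subset\{\pm k^{-1/2}\}^k$ of size $4^h$ whose pairwise inner products are at most $1/2$. Such a code exists: a random pair fails with probability at most $e^{-k/8}=e^{-3h}$, and there are fewer than $16^h$ pairs.

**States.** A *state* is a tuple $s\in(\mathcal C\cup\{0\})^J$. The *level* of a nonzero state is its lowest nonzero position. If $s$ has a zero entry, $j(s)$ denotes its lowest zero position.

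A sequence of *keys* $c^1,\dots,c^K\in\mathcal C$ defines the *true states* $s^0,\dots,s^K$. Here $s^0=0$. To obtain $s^t$ from $s^{t-1}$, write $c^t$ in position $j(s^{t-1})$ and zero all lower positions. The nonzero positions of $s^t$ are the binary digits of $t$, and positions above $j$ change only when $2^j$ divides $t$. This gives two properties.

- **(P1)** Zeroing positions $1,\dots,j$ of a true state gives a true state.
- **(P2)** If a true state vanishes in positions $1,\dots,j$, exactly one codeword can be put in position $j$ so that the result is true.

**Cells.** The keys are recorded in a vector $b\in\{0,1\}^{\mathcal I}$, whose indices we call *cells*.

- Each nonzero state $s$ has a *door cell*, with $b_s=1$ if and only if $s$ is true.
- Each state $s$ with a zero entry has $k$ *hint cells* $(s,l)$. We set $b_{s,l}=1$ if and only if $s=s^{t-1}$ for some $t$ and $c^t_l>0$.

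**Cones.** For $c\in\mathcal C$ and $u\in\mathbb R^k$, let
$$q_c(u)=10\langle c,u\rangle-9\sqrt{1+\|u\|^2}.$$
This function is concave and $19$-Lipschitz, and it satisfies
$$q_c(u)\le\|u\|,\qquad \langle\nabla q_c(u),u\rangle\ge q_c(u),\qquad \|\nabla^2q_c(u)\|\le\frac{9}{\sqrt{1+\|u\|^2}}.\tag{1}$$
At most one $q_c$ is positive at any point, since $q_c(u)+q_{c'}(u)\le(10\sqrt3-18)\|u\|\le0$ for $c\ne c'$.

**Profiles.** Fix a smooth $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,1]$, $S=1$ on $[4,\infty)$ and $S'>0$ on $(1,4)$. Take $S$ to be the sine of a smooth step from $0$ to $\pi/2$, so that $\bar S=\sqrt{1-S^2}$ is also smooth. Let
$$\sigma=\min_{[3/2,\,3]}(S^2)'>0.$$
Fix a smooth $W$ with $W=0$ on $[0,10]$, $0\le W'\le\sigma/2$, and $W'=\sigma/2$ on $[11,\infty)$.

**Scales and weights.** Let $R_j$ be the least power of two that is at least $16\cdot2^j/j^2$. Then $R_j\ge16$. The *scales* of level $j$ are $r=1,2,4,\dots,8R_j$, and there are at most $j+8$ of them. Define recursively
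$$E_j=\sum_{i<j}\sum_rw_{i,r},\qquad w_{j,r}=r+E_j\mathbf 1[r=R_j].$$
We have $E_{j+1}\le2E_j+16R_j$, and $\sum_jR_j2^{-j}$ converges. Hence
$$E_j=O(2^j),\qquad \sum_r\frac{w_{j,r}}{r}=O(j^2),\qquad \sum_r\frac{w_{j,r}}{r^2}=O(1).\tag{2}$$
The extra weight $E_j$ pays for erasing all lower levels when the counter carries into level $j$.

**Wells.** The variable is $y=(y_1,\dots,y_J)\in(\mathbb R^k)^J$. The *gates* of level $j$ are
$$g_{j,0}=\prod_{c\in\mathcal C}\bar S(q_c/R_j),\qquad g_{j,c}=S\big(q_c/(4R_j)\big).$$
At most one of them is nonzero at any point. For a state $s$ of level $j$ and a scale $r$ of that level, put
$$\psi_{s,r}(y)=S\big(q_{s_j}(y_j)/r\big)\prod_{i>j}g_{i,s_i}(y_i).$$
For fixed $j$ and $r$, at most one $\psi_{s,r}$ is nonzero at any point.

**Hints.** Let $V_0=\{u:\|u\|\le11\}$, $V_c=\{u:q_c(u)\ge100\}$ and $V_s=\prod_jV_{s_j}$. The sets $V_s$ are closed and convex, and their pairwise distances are at least $89/19>4$. For a state $s$ with a zero entry, define
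$$\phi_s(y)=\bar S\big(\mathrm{dist}(y,V_s)^2\big)\,\big(k^{-1/2}\mathbf 1+\theta y_{j(s)}\big)\in\mathbb R^k,$$
where $0<\theta\le1/100$. These maps have disjoint supports, and $\|y_{j(s)}\|\le13$ on the support of $\phi_s$. So $\|\phi_s\|\le2$. The derivative $D\phi_s$ is $O(1)$-bounded and $O(1)$-Lipschitz, because the squared distance to a closed convex set has a $2$-Lipschitz gradient.

**The counter loss.** For $\beta\in[0,1]^{\mathcal I}$, let $H_\beta=P_\beta+Q_\beta$, where
$$P_\beta=\sum_jW(\|y_j\|)-\sum_{j,r}w_{j,r}\sum_{s\text{ of level }j}\beta_s\psi_{s,r}^2,\qquad Q_\beta=-\theta\sum_{s,l}\Big(\beta_{s,l}-\frac12\Big)\phi_{s,l}^2 .$$
Since $\|\nabla Q_\beta\|=O(\theta)$, we can fix an absolute constant $\theta$ such that $\|\nabla Q_\beta\|+\theta^2/8\le\sigma/8$ everywhere.

**Lemma 1.** *Let $b$ record the keys $c^1,\dots,c^K$. If $\|\nabla H_b(y)\|<\theta^2/8$, then $q_{c^K}(y_1)>0$.*

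*Proof.* Say that block $j$ is *settled at $0$* if $\|y_j\|<11$, and *settled at $c\in\mathcal C$* if $q_c(y_j)>24R_j$. In either case the corresponding gate equals $1$ and the other gates of level $j$ vanish.

*Step 1: the gradient in one block.* Let $s$ be a true state that vanishes in positions $1,\dots,j$. Suppose each block $i>j$ is settled at $s_i$. Let $c$ be the codeword given by (P2). By (P1), any true state that agrees with $s$ above position $j$ has $0$ or $c$ in position $j$. So, as a function of $y_j$ alone and up to a constant, $P_b$ equals
$$W(\|y_j\|)-\sum_r rS(q_c/r)^2-E_jS(q_c/R_j)^2-\eta_0\,g_{j,0}^2-\eta_1\,g_{j,c}^2 .$$
The coefficients $\eta_0,\eta_1$ collect the wells of lower levels, so they lie in $[0,E_j]$.

Substitute $g_{j,0}^2=1-\sum_{c'}S(q_{c'}/R_j)^2$ and use $E_j-\eta_0\ge0$. With $\hat y=y_j/\|y_j\|$ (any unit vector if $y_j=0$), we obtain
$$\nabla_{y_j}P_b=W'\hat y-\kappa\nabla q_c+\sum_{c'\ne c}\kappa_{c'}\nabla q_{c'},$$
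where all coefficients are nonnegative. Moreover:

- $\kappa=0$ if $q_c\le0$, and $\kappa_{c'}=0$ unless $q_{c'}>R_j$.
- $\kappa\ge\sigma$ if $3/2\le q_c\le24R_j$, because some scale then has $q_c/r\in[3/2,3]$.

Suppose some $\kappa_{c'}$ is positive. Then $\kappa=0$ and $\|y_j\|>11$. Taking the inner product with $\hat y$ and using (1) gives
$$\|\nabla_{y_j}P_b\|\ge\sigma/2.\tag{3}$$

Now suppose that all $\kappa_{c'}$ vanish and $q_c\le24R_j$. We claim that for every $\lambda\ge0$,
$$\|\nabla_{y_j}P_b-\lambda c\|\ge\tfrac14\max\{W'(\|y_j\|),\lambda\}.\tag{4}$$
The vector on the left is $\alpha\hat y-\alpha'c$, where $W'\le\alpha\le W'+9\kappa$ and $\alpha'=10\kappa+\lambda$. There are three cases.

- If $\|y_j\|\le10$, then $W'=0$, and the norm is at least $\alpha'-\alpha\ge\lambda$.
- If $\langle c,\hat y\rangle\le0.96$, the norm is at least $\sqrt{1-0.96^2}\max\{\alpha,\alpha'\}=0.28\max\{\alpha,\alpha'\}$.
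- Otherwise $q_c\ge0.6\|y_j\|-4.5/\|y_j\|>3/2$. Then $\kappa\ge\sigma\ge2W'$, and the norm is at least $\alpha'-\alpha\ge W'+\lambda$.

*Step 2: all blocks are settled.* The hypothesis and the choice of $\theta$ give $\|\nabla P_b(y)\|<\sigma/8$. Apply Step 1 for $j=J,J-1,\dots,1$, starting with the true state $0$. By (3), and by (4) with $\lambda=0$, block $j$ is settled at $0$ or at $c$. Both options give a true state for the next application. Hence all blocks are settled at the entries of one true state $s$.

*Step 3: this state is the last one.* Suppose $s=s^{t-1}$ with $t\le K$, and let $j=j(s)$. The codeword of Step 1 for block $j$ is $c^t$. Inequality (4) applies, because $\|y_j\|<11<R_j$. Since $y\in V_s$, the cutoff in $\phi_s$ equals $1$ near $y$. Therefore
$$\nabla_{y_j}Q_b=-\theta^2\,\mathrm{diag}(2b_{s,l}-1)_{l\le k}\,\big(k^{-1/2}\mathbf 1+\theta y_j\big),$$
which is within $11\theta^3$ of $-\theta^2c^t$. Taking $\lambda=\theta^2$ in (4) yields
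$$\|\nabla H_b(y)\|\ge\theta^2/4-11\theta^3\ge\theta^2/8,$$
a contradiction. So $s=s^K$. Since $K$ is odd, the first entry of $s^K$ is $c^K$. ∎

### B. Splitting the Loss among Clients

Fix an even number $N'\in[N/3,N]$ of *active* clients, numbered $1,\dots,N'$. Give each cell $e$ a width $m_e$ and a tolerance $\delta_e$:
$$(m_e,\delta_e)=\begin{cases}\big(\lfloor d/(3k)\rfloor,\ \delta\big)&\text{for hint cells},\\[2pt] \big(\lfloor d/(30J^2)\rfloor,\ \delta/J^3\big)&\text{for door cells}.\end{cases}$$
The constant $\delta\in(0,1)$ is fixed in Lemma 2.

Each active client holds a *table* $(a_{n,e})_{e\in\mathcal I}$ with $a_{n,e}\in\{\pm1\}^{m_e}$. Put $v_{n,e}=\frac{N}{N'\sqrt{m_e}}a_{n,e}$ for active clients and $v_{n,e}=0$ for the others. Then $\|v_{n,e}\|\le3$. Let
$$\beta_e=\Big\|\frac1N\sum_nv_{n,e}\Big\|^2\in[0,1].$$
The tables *encode* $b$ if $|\beta_e-b_e|\le8\delta_e$ for all $e$. Thus a bit is $1$ when the clients nearly agree on its cell, and $0$ when their vectors nearly cancel.

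We add auxiliary blocks of variables $z_p$, called *registers*. Each has a weight $w_p$, a scale $r_p$ and maps $A_{n,p}$.

- For each level $j$ and scale $r$, the door register $p=(j,r)$ has weight $w_{j,r}$, scale $r$, and
$$A_{n,p}(y)=\sum_{s\text{ of level }j}\psi_{s,r}(y)\,v_{n,s}.$$
- The hint register $p=0$ has weight $\theta$, scale $1$, and
$$A_{n,0}(y)=\sum_s\big(\phi_{s,l}(y)\,v_{n,(s,l)}\big)_{l\le k}.$$

There are at most $9J^2$ door registers. If $kJ\le d/3$, the variable $x=(y,z)$ therefore fits in $\mathbb R^d$. Unused coordinates are ignored.

Let $\Pi(\xi)=\varpi(\|\xi\|)\,\xi/\|\xi\|$, where $\varpi$ is a fixed smooth concave function that is the identity on $[0,3]$ and constant on $[4,\infty)$. In every dimension, $\|D\Pi\|\le1$, and $\Pi$ and $D^2\Pi$ are $O(1)$-bounded. The local losses are
$$F_n(y,z)=H_{\mathbf 0}(y)+\sum_pw_p\Big(\|z_p/r_p\|^2-2\big\langle\Pi(z_p/r_p),A_{n,p}(y)\big\rangle\Big).\tag{5}$$
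Write $\bar A_p=\frac1N\sum_nA_{n,p}$. At most one summand of $\bar A_p$ is nonzero at any point, so
$$\|\bar A_p\|\le2,\qquad H_\beta=H_{\mathbf 0}-\sum_pw_p\|\bar A_p\|^2.\tag{6}$$

**Lemma 2.** *There are absolute constants $C_0,\delta,\epsilon_0>0$ with the following properties.*

*(i) For all tables, the losses (5) satisfy Assumptions 1–3 with parameters $C_0$, $C_02^J$ and $C_0J^3$.*

*(ii) If the tables encode the record $b$ of a key sequence and $\|\nabla F(y,z)\|\le\epsilon_0$, then $q_{c^K}(y_1)>0$.*

*Proof.* By (1), $\|u\|\ge r$ wherever $S(q_c(u)/r)$ is not locally constant. So this function has gradient $O(1/r)$ and Hessian $O(1/r^2)$. The gates of level $i$ obey the same bounds with $r=R_i$.

For a direction $u=(u_1,\dots,u_J)$, put
$$|u|_j=\sum_{i\ge j}(2/3)^{i-j}\|u_i\|,\qquad\text{so that}\qquad\sum_j|u|_j^2\le9\|u\|^2 .$$
For $i\ge j$ we have $R_j/R_i\le2^{1+j-i}(1+i-j)^2=O((2/3)^{i-j})$. For a door register $p=(j,r)$, the product rule and $r\le8R_j$ now give
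$$\|DA_{n,p}[u]\|=O\Big(\frac{\iota_p}{r}+\frac1{R_j}\Big)|u|_j,\qquad \|D^2A_{n,p}[u,u]\|=O\big(r^{-2}\big)|u|_j^2.\tag{7}$$
Here $\iota_p$ is the indicator of $r<\max_cq_c(y_j)<4r$. Summing over states loses nothing in (7). Indeed, near each point of a dense set at most one summand is not identically zero, and the derivatives are continuous. The map $A_{n,0}$ is $O(1)$-bounded, and its derivative is $O(1)$-bounded and $O(1)$-Lipschitz.

(i) By (7), the term of a door register $p=(j,r)$ in (5) has second derivative
$$O(w_p/r^2)\big(\|u'_p\|^2+|u|_j^2\big)$$
in the direction $(u,u')$. By (2), these sum to $O(\|u\|^2+\|u'\|^2)$. The hint term and $H_{\mathbf 0}$ also have $O(1)$-Lipschitz gradients. This proves Assumption 1.

Next, $F_n(0)=\theta/2$ and $H_{\mathbf 0}\ge0$. Hence $F_n\ge-O(\sum_pw_p)=-O(2^J)$, which proves Assumption 2.

Only the inner products in (5) depend on $n$. Their gradients have total norm $O(\sum_pw_p/r_p)=O(J^3)$, which proves Assumption 3.

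(ii) Put $\xi_p=z_p/r_p$. Then
$$\nabla_{z_p}F=\frac{2w_p}{r_p}\big(\xi_p-D\Pi(\xi_p)^\top\bar A_p\big).$$
Take $\epsilon_0\le\theta$. Since $w_p/r_p\ge\theta$, we get $\|\xi_p\|\le5/2$. So $\Pi$ is the identity near $\xi_p$, and
$$\xi_p=\bar A_p+\frac{r_p}{2w_p}\nabla_{z_p}F.$$
Substituting this into $\nabla_yF$ and using (6) gives
$$\nabla_yF=\nabla H_\beta-\sum_pr_p\,D\bar A_p^\top\nabla_{z_p}F.$$
At each level, $\iota_p=1$ for at most two scales, and $\sum_r(r/R_j)^2=O(1)$. So (7) implies $\sum_pr_p^2\|D\bar A_p[u]\|^2=O(\|u\|^2)$. By the Cauchy–Schwarz inequality, $\|\nabla H_\beta(y)\|=O(\epsilon_0)$.

Finally, the encoding condition gives
$$\|\nabla H_\beta-\nabla H_b\|\le O(\delta)+O(\delta/J^3)\sum_{p\ne0}w_p/r_p=O(\delta).$$
For small enough absolute constants $\delta$ and $\epsilon_0$, we conclude that $\|\nabla H_b(y)\|<\theta^2/8$. Lemma 1 applies. ∎

### C. From Protocols to Decision Trees

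We use the following concentration fact.

**(C)** *If $Z\subseteq\{\pm1\}^m$ has density at least $e^{-\tau^2m/2}$, then a uniform point is at Hamming distance more than $\tau m$ from $Z$ with probability at most $e^{-\tau^2m/2}$.*

To see this, apply McDiarmid's inequality [21] to the distance from $Z$. Each one-sided deviation of size $t$ from the mean has probability at most $e^{-2t^2/m}$. The lower tail shows that the mean is at most $\tau m/2$, and the upper tail then gives (C).

**Lemma 3.** *Suppose that $\delta_e^2m_e\ge4\log_2(4N|\mathcal I|)$ for every cell. Consider a deterministic protocol that terminates on all tables and in which the active clients upload at most $B$ bits. Then there is a decision tree that, on every $b\in\{0,1\}^{\mathcal I}$, returns the output of the protocol on some tables encoding $b$. It never queries a cell twice, and*
$$\sum_{e\text{ queried}}\delta_e^3m_e\le16B/N'.\tag{8}$$

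*Proof.* Let $\gamma_e=\delta_e^2/4$, so that $2^{\gamma_em_e}\ge4N|\mathcal I|$. For each active client we keep a nonempty set $X_n$ of tables consistent with the transcript, and a set $U_n$ of *live* cells. Initially these contain all tables and all cells. Let $Y_n$ be the projection of $X_n$ onto $U_n$. The potential
$$\Phi=\sum_{n\le N'}\Big(\sum_{e\in U_n}m_e-\log_2|Y_n|\Big)$$
is nonnegative and starts at $0$.

An *$e$-fiber* of $Y_n$ is a maximal subset whose elements agree outside $e$. We maintain the invariant that, for each live $e$, every $e$-fiber has at least $2^{(1-2\gamma_e)m_e}$ elements. Call $e$ *thin* for $n$ if the average size of an $e$-fiber is below $2^{(1-\gamma_e)m_e}$.

Removing $e$ from $U_n$ never increases $\Phi$. If $e$ is thin, it lowers $\Phi$ by more than $\gamma_em_e$. It also preserves the invariant, even if we first impose a condition on the entry at $e$. The reason is that each fiber of another cell is kept or discarded whole, and it projects injectively.

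*Resolving a cell.* Given $b_e$, let $\chi_n=1$ if $b_e=1$, and $\chi_n=(-1)^n$ if $b_e=0$. Choose $u\in\{\pm1\}^{m_e}$. For every client at which $e$ is live, keep only the tables whose entry at $e$ is within Hamming distance $\delta_em_e$ of $\chi_nu$. Then remove $e$ from $U_n$.

By the invariant and (C), a uniform $u$ empties any given $e$-fiber with probability at most $e^{-\delta_e^2m_e/2}\le1/(2N)$. So for some $u$, the fractions of emptied fibers sum to at most $1/2$ over all clients. We use that $u$. The surviving fractions have product at least $1/2$. Hence $\Phi$ ends at most $1$ higher than if $e$ had simply been removed.

*The simulation.* Until the protocol stops, apply the first applicable rule.

1. If a live cell $e$ is thin for some client, and fewer than $\lfloor\delta_eN'\rfloor$ clients have *abandoned* $e$, then this client abandons $e$ by removing it from $U_n$.
2. If a live cell $e$ is thin for some client, query $b_e$ and resolve $e$.
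3. Simulate the next bit.

In rule 3, a bit of an inactive client is computed directly, because its loss is fixed. For an active client $n$, choose one preimage in $X_n$ of each element of $Y_n$. Keep the preimages that send the more common bit. Then repeatedly delete fibers that violate the invariant, together with their preimages. No cell was thin, so these deletions remove at most
$$\sum_{e\in U_n}\frac{|Y_n|}{2^{(1-\gamma_e)m_e}}\cdot2^{(1-2\gamma_e)m_e}\le\frac{|Y_n|}4$$
elements, where $Y_n$ is the set before this step. At least a quarter of $Y_n$ remains, so $\Phi$ grows by at most $2$.

*Cost.* A queried cell was thin on removal at $\lfloor\delta_eN'\rfloor+1$ or more clients. It therefore lowers $\Phi$ in total by at least
$$(\lfloor\delta_eN'\rfloor+1)\gamma_em_e-1\ge\delta_e^3m_eN'/8,$$
where we used $\gamma_em_e\ge2$. The total growth of $\Phi$ is at most $2B$. This proves (8).

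*Correctness.* The tree returns the output determined by the simulated transcript. For the analysis only, resolve all remaining cells according to $b$, and pick any table from each $X_n$. These tables produce the same transcript. In each cell, all but $\delta_eN'$ clients are within distance $\delta_em_e$ of $\chi_nu$. So
$$\Big\|\frac1{N'}\sum_{n\le N'}a_{n,e}-b_eu\Big\|_1\le4\delta_em_e .$$
Both vectors have entries in $[-1,1]$. Hence $|\beta_e-b_e|\le8\delta_e$. ∎

### D. The Main Theorem

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let*
$$T\ge C_1,\qquad d\ge C_1\log^{10}(NT),\qquad \zeta\ge C_1\epsilon\log^3T,$$
*and fix any set $\mathcal S$ of at least $\max\{2,N/2\}$ clients. Consider a deterministic protocol that outputs an $\epsilon$-stationary point on every instance satisfying Assumptions 1–3. On some such instance, the clients in $\mathcal S$ upload at least*
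$$c_1\,Nd\,\frac{L\Delta}{\epsilon^2}$$
*bits. This remains true if the PS may output up to $N$ points, of which only one must be $\epsilon$-stationary.*

*Proof.* Let the active clients be a largest subset of $\mathcal S$ of even size, so that $N'\ge N/3$. Let $J$ be the largest integer with $2^J\le\epsilon_0^2T/C_0^2$. Give client $n$ the loss
$$x\mapsto\frac{C_0\epsilon^2}{L\epsilon_0^2}\,F_n\Big(\frac{L\epsilon_0}{C_0\epsilon}\,x\Big),$$
with $F_n$ from (5). This rescaling multiplies gradients by $\epsilon/\epsilon_0$. By Lemma 2(i), Assumptions 1–3 hold for all tables if $C_1$ is large.

We have $h=O(\log(NT))$ and $\log|\mathcal I|=O(Jh)$. The bound on $d$ therefore gives both $kJ\le d/3$ and the hypothesis of Lemma 3. Let $B$ be the largest upload of the active clients over all tables, and take the decision tree of that lemma.

Each output point has $q_c(y_1)>0$ for at most one codeword $c$. By Lemma 2(ii), on the record of any key sequence, the tree thus yields at most $N$ codewords, one of which is $c^K$.

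We answer its queries adversarially. In phase $t$, the keys $c^1,\dots,c^{t-1}$ are fixed. Every remaining key has a *pool* of possible values, initially $\mathcal C$. A query concerns a state $s$, whose nonzero positions are the binary digits of some integer $t'$. We distinguish three cases.

- If $t'\ge t$, delete the lowest nonzero entry of $s$ from the pool of $c^{t'}$. Now $s$ cannot be true, so answer $0$.
- If the query is a hint cell of $s^{t-1}$, answer according to the majority of the pool of $c^t$, and keep only that majority. After $h$ such queries, fix $c^t$ within its pool and begin phase $t+1$.
- In all other cases, the fixed keys determine the answer.

Every choice of keys from the pools is consistent with all answers given. During the first $2^{h-1}$ queries, a pool undergoes at most $h$ halvings and $2^{h-1}$ deletions. So it keeps at least $4^h/2^h-2^{h-1}=2^{h-1}>N$ elements.

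If the tree stops within these queries, $c^K$ must already be fixed. Otherwise we could choose it outside the output list. The tree has then made at least $Kh$ hint queries, each with $\delta_e^3m_e=\Omega(d/h)$.

If the tree does not stop, it has made $2^{h-1}$ queries, each with $\delta_e^3m_e=\Omega(d/(J^{11}h))$. Here $2^h/h\ge4^J/(2J)$.

In both cases, the left side of (8) is $\Omega(2^Jd)$. Hence $B=\Omega(N'd\,2^J)=\Omega(NdT)$. ∎

**Remark:** In these instances, every client approximates the global gradient to within $O(\epsilon\log^3T)$ at every point. So does every weighted subset of clients. Thus even a population that is represented almost to the target accuracy by each of its members gives deterministic selection no guaranteed saving.

## V. Algorithm Design

The upper bounds use standard ideas: normalized gradient steps, coding of gradient differences [13], [14], and uniform sampling [1]. We include them so that all comparisons are in bits.

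### A. Training Process

**Algorithm 1.** Set $x^0=0$. For $t=0,1,\dots,\lfloor8T\rfloor$:

1. The PS selects clients and broadcasts $x^t$.
2. Each selected client uploads the point nearest to $\nabla F_n(x^t)$ in an $\epsilon/8$-net of a publicly known ball.
3. The PS averages the uploads to obtain $g^t$.
4. If $\|g^t\|\le3\epsilon/4$, the PS outputs $x^t$. Otherwise it sets $x^{t+1}=x^t-\frac{\epsilon}{2L}\,g^t/\|g^t\|$.

A ball of radius $R$ has such a net with at most $(1+16R/\epsilon)^d$ points. In round $0$, the ball has center $0$ and radius $\sqrt{2L\Delta}$. It contains $\nabla F_n(0)$ by Assumptions 1 and 2.

### B. Selection and Compression Strategies

The *deterministic strategy* selects all clients. After round $0$, the ball of a client has radius $5\epsilon/8$ and is centered at its previous upload.

The *random strategy* draws $M=\lceil128(1+\zeta/\epsilon)^2\ln(180T)\rceil$ clients uniformly with replacement. After round $0$, the ball has radius $\zeta+\epsilon$ and center $g^{t-1}$.

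**Theorem 2.** *Let Assumptions 1–3 hold and let $T\ge2$.*

*(i) The deterministic strategy finds an $\epsilon$-stationary point with $O(NdT)$ bits.*

*(ii) For finite $\zeta$, the random strategy does so with probability at least $9/10$, using $O\big(MdT\log(2+\zeta/\epsilon)\big)$ bits.*

*(iii) If $\zeta\le\epsilon/2$, a deterministic protocol needs only $O(d\log T)$ bits.*

*Proof.* Call round $t$ *accurate* if $\|g^t-\nabla F(x^t)\|\le\epsilon/4$. An accurate round either outputs an $\epsilon$-stationary point or lowers $F$ by at least
$$\frac\epsilon{2L}\cdot\frac\epsilon2-\frac L2\Big(\frac\epsilon{2L}\Big)^2=\frac{\epsilon^2}{8L}.$$
Since $F(0)-\inf F\le\Delta$, the algorithm succeeds if all rounds are accurate. An upload in round $0$ costs $O(d\log T)$ bits.

(i) A local gradient moves by at most $\epsilon/2$ per round. By induction it stays in its ball, so all rounds are accurate. After round $0$, each net has at most $11^d$ points, and an upload costs at most $4d$ bits.

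(ii) After an accurate round, all local gradients lie in the next ball. By [22], the mean of $M$ independent centered vectors of norm at most $\zeta$ has norm above $\tau$ with probability at most $2e^{-M\tau^2/(2\zeta^2)}$. Take $\tau=\epsilon/8$. Given that all earlier rounds were accurate, a round fails to be accurate with probability at most $1/(90T)$. There are at most $9T$ rounds, and the size of the net gives the bit count.

(iii) Client 1 privately runs the algorithm on $F_1$ with accuracy $\epsilon/4$. The result has norm $O(T\epsilon/L)$. The client uploads it to precision $\epsilon/(4L)$, using $O(d\log T)$ bits. At the uploaded point, $\|\nabla F\|\le\epsilon/4+\epsilon/4+\zeta\le\epsilon$. ∎

## VI. Performance Comparison

The comparisons below follow from the theorems, with $T$ and $d$ as in Theorem 1. We report no experiments.

**Resource Overhead.** Table I summarizes the worst-case traffic.

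*Table I. Uploaded bits needed to reach an $\epsilon$-stationary point.*

| Heterogeneity | Protocol | Traffic |
|---|---|---|
| $\zeta\le\epsilon/2$ | one client, deterministic | $O(d\log T)$ |
| $C_1\epsilon\log^3T\le\zeta\le\infty$ | best deterministic | $\Theta(NdT)$ |
| $\zeta=C_1\epsilon\log^3T$ | uniformly random selection | $O(dT\log^8T)$ |

**Effect of Non-IID Data.** The deterministic cost changes abruptly with $\zeta$. Within a polylogarithmic window, it rises from one message by one client to the full cost of gradient descent. The cost of random selection stays independent of $N$ throughout this window.

**Dynamic and Heterogeneous Environments.** Let $\zeta$ be as in Theorem 1. Suppose at most $M$ clients upload at a time, and at least $\max\{2,N/2\}$ clients never exceed $\nu$ bits per second. Taking these clients as $\mathcal S$ shows that every deterministic protocol needs time $\Omega(NdT/(M\nu))$ in the worst case. This holds even if the other clients are infinitely fast and the bandwidth trace is known in advance. Algorithm 1 attains this time when all speeds equal $\nu$. So giving slow clients more aggressive compression ratios cannot remove their worst-case delay.

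**Necessity of Randomness.** In the setting of Theorem 1, suppose a protocol uses $\rho\le\log_2N$ random bits in total and succeeds with positive probability on every instance. Running it on all $2^\rho$ seeds gives a deterministic protocol with at most $N$ outputs. Hence its worst-case traffic is $\Omega(2^{-\rho}NdT)$.

## VII. Conclusion

We determined the deterministic uplink complexity of smooth nonconvex FL to be $\Theta(NdL\Delta/\epsilon^2)$ bits, from polylogarithmic dimension on and for nearly identical clients. A guaranteed saving from selection or compression must therefore use randomness or further structure in the data. The hard instance depends on the protocol and the constants are large, so the result does not conflict with the empirical gains reported in [2]. The deterministic cost for $\epsilon/2<\zeta<C_1\epsilon\log^3T$ remains open, as does the number of random bits that suffices for the full saving.
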